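# Is It Enough for the Maximizer to Generalize at the Optimal Model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing bounds on the primal gap of a minimax learner limit the capacity of the maximizer at every model. Yet the term that separates the primal gap from the primal risk is controlled by the maximizer's behavior at the optimal model alone. We ask what can be learned when the maximizer is controlled only there. For objectives that are convex and Lipschitz in the model, we determine the optimal dimension-free rate. Let $\beta(k)$ bound how much the maximizer overfits $k$ samples at the optimal model. Under a mild regularity condition on $\beta$, the best worst-case primal gap from $n$ samples has order $\min_k\{\beta(k)+k/n\}+n^{-1/2}$. In particular, bounded capacity at the optimal model gives the rate $\Theta(n^{-1/3})$, and the lower bound holds for bilinear problems. The upper bound is attained by proximal steps on minibatches and needs neither concavity nor smoothness. For bounded objectives, the batch size can be chosen from the data at a logarithmic cost. Under the same capacity assumption, minibatch gradient descent-max (GDMax) has rate $\Theta(n^{-1/4})$, and regularized minimization of the empirical primal risk can have a constant gap.

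## 1 Introduction

A minimax learner receives $n$ samples from an unknown distribution $P$ and tries to solve
$$\min_{w\in W}\ \sup_{\theta\in\Theta}\ E_{z\sim P}\,f(w,\theta;z).\tag{1}$$
Both players can overfit. The model $w$ may adapt to the sample, as in ordinary learning. The maximizer $\theta$ may also adapt to it, and thereby make a good model look bad.

Ozdaglar, Pattathil, Zhang and Zhang [1] proposed the *primal gap* as a metric that accounts for both effects. For an $\epsilon$-stable learner and an $\ell$-smooth, $L$-Lipschitz objective that is concave in $\theta$, their Theorem 3 bounds its generalization error by
$$\sqrt{4L\ell C_p^2\,\epsilon}+L\epsilon+4L_\theta^*C_e/\sqrt n.\tag{2}$$
The *capacities* $C_p$ and $C_e$ bound the norms of the population and empirical best responses over all of $W$.

The terms of (2) use these assumptions differently. The first needs control of the maximizer wherever the learner may land. The last bounds what [1] calls the Primal Min Error. Its Lipschitz constant $L_\theta^*$ is measured at the optimal model $w^*$, and its proof uses $C_e$ only at $w^*$. One may therefore hope that a well-designed learner can tolerate a maximizer that is arbitrarily powerful against other models. This suggests a question:

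> *If the maximizer generalizes only at the optimal model, can the primal gap be driven to zero, and how fast?*

**Contributions.** We answer the question for objectives that are convex and Lipschitz in $w$. First, we show that stability and empirical optimality no longer suffice. Second, we prove an oracle inequality in which the maximizer enters only through its overfitting at the comparator, and batches of size $k$ cost $k/n$ in place of the usual $\sqrt{k/n}$. Third, we prove a matching lower bound for every regular overfitting profile. Finally, we give a version that selects its own batch size and certifies its primal risk, and we compare with GDMax.

| Reference | Control of the maximizer | Learner | Population primal gap |
|---|---|---|---|
| [2] | bounded $\Theta$ | stochastic descent-ascent | $O(n^{-1/2})$ |
| [1] | capacity at every $w$ | $\epsilon$-stable | empirical gap $+\,O(\sqrt\epsilon+n^{-1/2})$ |
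| Proposition 1 | capacity at $w^*$ | regularized empirical minimizer | $\Omega(1)$ |
| Proposition 3 | capacity at $w^*$ | minibatch GDMax | $\Theta(n^{-1/4})$ |
| Corollary 1 | capacity at $w^*$ | best possible | $\Theta(n^{-1/3})$ |
| Theorem 2 | overfitting $k^{-\alpha}$ at $w^*$ | best possible | $\Theta(n^{-\alpha/(1+\alpha)})$ |

*Table 1: Worst-case dimension-free rates with the problem constants fixed. In the last row $0<\alpha\le1$, and concavity in $\theta$ is not assumed.*

### 1.1 Related work

**Generalization of minimax learners.** Stability bounds were developed in [1, 3, 4]. Later work gives sharper risk bounds [5] and treats biased gradient methods [6]. For convex-concave problems on bounded sets, the rate $n^{-1/2}$ is attained by stochastic approximation [2] and, up to logarithms, by recursive regularization [7]. As far as we know, the primal-risk guarantees in this literature all restrict the maximizer at every model. We borrow from Bassily, Guzmán and Menart [7] the idea of analyzing a learner's expected output and then paying for the fluctuation around it.

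**Minibatch methods.** Our learner is the minibatch-prox iteration, applied to the empirical primal risk. Wang, Wang and Srebro [8] analyzed this iteration for minimization. Their stability argument needs the batch objective to be an average over samples, which the empirical primal risk is not. Levy, Carmon, Duchi and Sidford [9] run gradient methods on minibatch worst-case risks. Their general bound is a uniform bias plus $\sqrt{k/n}$, and they improve it for particular uncertainty sets. That general argument gives $n^{-1/4}$ in our setting.

**Assumptions at one comparator.** The upward bias of an empirical maximum is classical [10]. Pessimistic offline reinforcement learning exploits one-sided errors of this kind to require data coverage of a single policy [11, 12]. Those results use tabular structure or a complexity bound on the policy class. Here there is no uniform convergence over $W$.

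## 2 Preliminaries

### 2.1 Problem formulation

We use the notation of [1]. For a dataset $S$, let
$$r(w,\theta)=E_zf(w,\theta;z),\qquad r_S(w,\theta)=\frac1{|S|}\sum_{z\in S}f(w,\theta;z).$$
The primal risks are $r(w)=\sup_\theta r(w,\theta)$ and $r_S(w)=\sup_\theta r_S(w,\theta)$. The primal gaps are
$$\Delta(w)=r(w)-\min_Wr,\qquad \Delta_S(w)=r_S(w)-\min_Wr_S.$$
We write $w^*$ for a minimizer of $r$. If there are several, a hypothesis on $w^*$ need only hold at one of them.

**Assumption 1.** The set $W$ is a closed convex subset of a Euclidean space, $0\in W$, and $\|w\|\le M$ on $W$. Each $f(\cdot,\theta;z)$ is convex and $L$-Lipschitz.

So that expectations are defined, we also assume that each $f(w,\theta;\cdot)$ and $\sup_\theta f(0,\theta;\cdot)$ are integrable, and that suprema over $\Theta$ can be restricted to a fixed countable subset.

A learner knows $(W,\Theta,f)$, receives $S\sim P^n$, and returns a possibly randomized $\hat w\in W$. It is $\epsilon$-stable if changing one sample moves $\hat w$ by at most $\epsilon$ in expectation. The generalization error of the primal gap is $\zeta^{PG}_{gen}=E[\Delta(\hat w)-\Delta_S(\hat w)]$. Since $\Delta_S\ge0$, our upper bounds on $E\Delta(\hat w)$ also bound $\zeta_{gen}^{PG}$.

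The *optimal gap* of a class of problems is the infimum over learners of the supremum of $E\Delta(\hat w)$ over the class. Our classes place no restriction on dimension.

### 2.2 Overfitting at a single model

**Definition 1 (Overfitting profile).** For $w\in W$ and $k\ge1$, let
$$b_k(w)=E_{S\sim P^k}\,r_S(w)-r(w)\ \ge0.$$

Thus $b_1(w)=0$ says that maximization and expectation can be interchanged at $w$. The Primal Min Error $E\min_Wr_S-\min_Wr$ is at most $b_n(w^*)$.

**Definition 2 (Local capacity).** Suppose that $\Theta$ is a closed convex subset of a Euclidean space, and that $f(w^*,\cdot;z)$ is concave and $L_\theta^*$-Lipschitz. Set
$$C_e^*=\sup_S\ \operatorname{dist}\big(0,\ \arg\max_\theta r_S(w^*,\theta)\big),$$
where $S$ ranges over finite datasets from the support of $P$.

We will apply the next lemma to both players. All proofs are in the appendix.

**Lemma 1.** Let $g(\cdot;z)$ be convex and $G$-Lipschitz on a closed convex Euclidean set $X$, with population and empirical averages $g$ and $g_S$. Let $x_S\in X$ be any function of $S\sim P^k$ with mean $u$ and $E\|x_S-u\|^2=\sigma^2<\infty$. Then
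$$E\,g_S(x_S)\ge g(u)-G\sigma/\sqrt k.$$

**Lemma 2.** In the setting of Definition 2, $b_k(w^*)\le L_\theta^*C_e^*/\sqrt k$. If $f(w^*,\cdot;z)$ is $\mu$-strongly concave, then also $b_k(w^*)\le(L_\theta^*)^2/(2\mu k)$.

## 3 Learning with Local Capacity

### 3.1 Stable empirical minimizers can fail

We start with a problem in which the maximizer does not overfit at all at $w^*$.

**Example 1.** Let $z$ be uniform on $[N]$, with $N=10n^2$. The model is $w=(x,p,q)$, where $x$ lies in the unit ball of $\mathbb R^N$ and $p,q\in[0,1]$. The maximizer chooses $(\theta,c)$ with $c\in[0,1]$, $\|\theta\|_\infty\le c$ and $\|\theta\|_2\le c\sqrt n$. Let
$$f=\theta_z-\frac{2}{\sqrt n}\langle\theta,x\rangle-cp-q.$$
The Lipschitz and smoothness constants are bounded by absolute constants.

The response $(\theta,c)=0$ shows that $r\ge-1$ everywhere. At $w^*=(0,1,1)$ we have $f=\theta_z-c-1\le-1$, with equality at $(\theta,c)=0$. Hence $w^*$ is optimal, $C_e^*=0$, and $b_k(w^*)=0$ for all $k$.

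Recall that GDMax alternates a projected gradient step in $w$ with exact maximization in $\theta$.

**Proposition 1.** In Example 1, with probability at least $0.95$, all of the following have primal gap at least $1/2$:

1. the minimizer of $r_S(w)+\frac\lambda2\|w\|^2$, for every $\lambda>0$;
2. every convex combination of the iterates of full-batch GDMax, started at $0$ with stepsizes at most $1/20$.

For $\lambda=1$, the first learner is $2/\sqrt n$-stable and has $\zeta_{gen}^{PG}\ge0.4$.

So the capacities in (2) cannot be replaced by their values at $w^*$.

### 3.2 Proximal steps on minibatches

Fix a batch size $k\le n$ and take $m=\lfloor n/k\rfloor$ disjoint batches $S_1,\dots,S_m$. Starting from $w_0=0$, compute
$$w_t=\arg\min_{w\in W}\Big\{r_{S_t}(w)+\frac\lambda2\|w-w_{t-1}\|^2\Big\},\qquad \bar w=\frac1m\sum_{t=1}^mw_t.\tag{3}$$
The maximizer is unrestricted on every batch. Put
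$$a_k=L\Big(\frac1m+\frac1{\sqrt{mk}}\Big)\le2L\Big(\frac kn+\frac1{\sqrt n}\Big),$$
where the inequality uses $mk\ge n/2$.

**Theorem 1.** Under Assumption 1, the learner (3) with $\lambda=ma_k/M$ satisfies
$$E\,r(\bar w)\le r(v)+b_k(v)+LM\Big(\frac1m+\frac1{\sqrt{mk}}\Big)\qquad\text{for every }v\in W.$$

In Example 1, the choice $k=1$ gives an expected gap of at most $2LM/\sqrt n$. By Lemma 2, strong concavity at $w^*$ alone also gives $O(n^{-1/2})$, using $k=\lceil\sqrt n\rceil$.

The main point is the term $1/m$, since averaging $m$ independent solutions would only give $1/\sqrt m$. Each $w_t$ may have a large primal risk. However, Lemma 1 shows that its conditional mean $u_t$ is nearly as good as the expected training value of $w_t$. The differences $w_t-u_t$ are martingale differences, and the proximal penalty controls the sum of their variances. Averaging divides the square root of this sum by $m$.

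**Remark 1.** Each step of (3) is a strongly convex problem, and its subgradients come from the maximization oracle that GDMax uses. Proximal maps are nonexpansive, so solving each step to within distance $\tau$ changes the bound by at most $Lm\tau$.

### 3.3 The optimal rate

The next example shows that no learner can avoid the tradeoff in Theorem 1.

**Example 2.** Let $\gamma\in[0,1/2]$ and $T=2n$. Take $N=n+\lceil4T/\gamma^2\rceil$ if $\gamma>0$, and $N=n+16T$ if $\gamma=0$. Let $W$ be the unit ball of $\mathbb R^N$, and let
$$\Theta=\Big\{\theta\in[0,1]^N:\sum_j\theta_j\le T\Big\},\qquad f(w,\theta;z)=\gamma\theta_z-\frac{\langle\theta,w\rangle}{\sqrt T}-w_z.$$
The distribution is uniform on an unknown set $H\subset[N]$ of size $T$. The objective is affine in each player, with $L=2$, $M=1$ and $|f|\le5/2$.

One can read $w$ as the stock of $N$ items, of which only those in $H$ are in demand. The maximizer collects the shortfall. The optimal model overstocks each item of $H$ by a factor $1/\gamma$, which absorbs most sampling fluctuations. The learner, however, has not seen half of the items that it needs.

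**Proposition 2.** In Example 2, $w^*=\mathbf 1_H/\sqrt T$ is the unique optimal model, and
$$b_k(w^*)\le\min\Big\{\gamma,\frac{\gamma^2n}{k}\Big\},\qquad C_e^*\le\sqrt{\gamma T},\qquad L_\theta^*\le\sqrt{\gamma^2+1/T}.$$
For every learner, there is a set $H$ for which $E\Delta(\hat w)\ge\frac14\big(\gamma+T^{-1/2}\big)$.

Call $\beta:\mathbb N\to[0,\infty)$ *regular* if $\beta(k)$ is nonincreasing and $k\beta(k)$ is nondecreasing. Examples are $Kk^{-\alpha}$ with $K\ge0$ and $0\le\alpha\le1$.

**Theorem 2.** Let $\beta$ be regular, and consider the problems that satisfy Assumption 1 and $b_k(w^*)\le\beta(k)$ for all $k$. Their optimal gap lies between $\rho_n/34$ and $2\rho_n$, where
$$\rho_n=\min\Big\{LM,\ \min_{1\le k\le n}\Big[\beta(k)+LM\frac kn\Big]\Big\}+\frac{LM}{\sqrt n}.$$

In terms of capacity, we obtain the following answer to our question.

**Corollary 1.** Consider the convex-concave problems that satisfy Assumption 1 and $L_\theta^*C_e^*\le K$. Up to absolute constants, their optimal gap is
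$$\min\Big\{LM,\ \Big(\frac{K^2LM}{n}\Big)^{1/3}+\frac{LM}{\sqrt n}\Big\}.$$

For fixed positive $K,L,M$, the hard problems have dimension $O(n^{5/3})$.

**Remark 2.** A small Primal Min Error at the actual sample size says little about the attainable gap. Take Example 2 with $n\ge2$, $J=\lceil\log_2n\rceil$ and $\gamma=1/(2J)$. Then $b_n(w^*)\le2^{-J}/J!$, which decays faster than any power of $n$ (Appendix B.2). Yet every learner has worst-case expected gap at least $1/(8J)$. The overfitting at smaller sample sizes is therefore essential in Theorem 1.

### 3.4 Choosing the batch size from the data

The best $k$ depends on the unknown profile. Our assumptions do not justify choosing it on a validation set, because the maximizer may overfit that set at each candidate model. Instead, the training trajectory gives an upper confidence bound on the primal risk.

Assume $|f|\le B$, fix $\delta\in(0,1]$, and put $\xi=\log(8n^2/\delta)$. For every $k\in[n]$, run (3) on the same dataset with $\lambda=4ma_k/M$. Call the output $\bar w^{(k)}$, and compute
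$$U_k=\frac1m\sum_{t=1}^mr_{S_t}(w_t)+\frac{2a_k}{M}\sum_{t=1}^m\|w_t-w_{t-1}\|^2+16a_kM\xi+2B\sqrt{\xi/n}.$$
Let $\hat w$ be the output with the smallest $U_k$.

**Theorem 3.** Under Assumption 1 and $|f|\le B$, with probability at least $1-\delta$ we have $r(\bar w^{(k)})\le U_k$ for all $k$. For $\delta=1/n$,
$$E\,r(\hat w)\le\inf_{v\in W,\ k\in[n]}\Big\{r(v)+b_k(v)+34LM\xi\Big(\frac kn+\frac1{\sqrt n}\Big)\Big\}+4B\sqrt{\xi/n}.$$

When $B=O(LM)$, as in Example 2, this one learner attains all the rates of Theorem 2 within a factor $O(\log n)$.

## 4 Comparison with GDMax

Proposition 1 shows that GDMax can fail when it reuses the whole dataset. Minibatch GDMax uses a fresh batch at each step. From $w_0=0$, it computes
$$\theta_t\in\arg\max_\theta r_{S_t}(w_{t-1},\theta),\qquad w_t=\operatorname{Proj}_W\big(w_{t-1}-\alpha_t\nabla_wr_{S_t}(w_{t-1},\theta_t)\big)$$
for $t\le m$, and it returns a convex combination of the iterates.

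This is the stochastic subgradient method for the convex function $r+b_k\ge r$. The standard guarantee [2] gives an expected gap of at most $b_k(w^*)+LM/\sqrt m$. Under bounded local capacity and with $k=\lceil\sqrt n\rceil$, this is $O(n^{-1/4})$. The exponent cannot be improved by tuning.

**Proposition 3.** For every $k\le n$, there is a convex-concave problem with $L=M=1$ and $L_\theta^*C_e^*\le2$ on which minibatch GDMax has gap at least $n^{-1/4}/4$, whatever its stepsizes and averaging weights.

Replacing the gradient step by a proximal step thus lowers the sample complexity for gap $\varepsilon$ from order $\varepsilon^{-4}$ to the optimal $\varepsilon^{-3}$.

## 5 Conclusions

For convex Lipschitz models, it is enough that the maximizer generalize at the optimal model. The optimal rate balances its overfitting on $k$ samples against $k/n$. Under bounded local capacity this gives $n^{-1/3}$, compared with $n^{-1/2}$ under a global bound. We have not determined the optimal dependence on the dimension of $W$, or whether adaptation requires the logarithm in Theorem 3. Our arguments use convexity in $w$, and an analogue for stationary points of nonconvex problems is left open.

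## References

[1] A. Ozdaglar, S. Pattathil, J. Zhang, K. Zhang. What is a good metric to study generalization of minimax learners? arXiv:2206.04502, 2022.

[2] A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*, 2009.

[3] F. Farnia, A. Ozdaglar. Train simultaneously, generalize better: Stability of gradient-based minimax learners. *ICML*, 2021.

[4] Y. Lei, Z. Yang, T. Yang, Y. Ying. Stability and generalization of stochastic gradient methods for minimax problems. *ICML*, 2021.

[5] B. Zhu, S. Li, Y. Liu. Towards sharper risk bounds for minimax problems. arXiv:2410.08497, 2024.

[6] S. Zeng, Y. Lei, Y. Ying. Generalization analysis of biased stochastic gradient methods for minimax problems. arXiv:2610.19322, 2026.

[7] R. Bassily, C. Guzmán, M. Menart. Differentially private algorithms for the stochastic saddle point problem with optimal rates for the strong gap. *COLT*, 2023.

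[8] J. Wang, W. Wang, N. Srebro. Memory and communication efficient distributed stochastic optimization with minibatch-prox. *COLT*, 2017.

[9] D. Levy, Y. Carmon, J. Duchi, A. Sidford. Large-scale methods for distributionally robust optimization. *NeurIPS*, 2020.

[10] W.-K. Mak, D. Morton, R. K. Wood. Monte Carlo bounding techniques for determining solution quality in stochastic programs. *Oper. Res. Lett.*, 1999.

[11] P. Rashidinejad, B. Zhu, C. Ma, J. Jiao, S. Russell. Bridging offline reinforcement learning and imitation learning: A tale of pessimism. *NeurIPS*, 2021.

[12] T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro, A. Agarwal. Bellman-consistent pessimism for offline reinforcement learning. *NeurIPS*, 2021.

[13] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.

[14] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

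## Appendix A: Proofs in Section 2

### A.1 Proof of Lemma 1

The formula $y\mapsto\inf_{x\in X}\{g(x;z)+G\|y-x\|\}$ extends $g(\cdot;z)$ to a convex $G$-Lipschitz function on the whole space. Let $h(z)$ be its minimum-norm subgradient at $u$, and let $h_S$ be the average of $h$ over $S$. Then
$$g_S(x_S)\ge g_S(u)+\langle h_S,x_S-u\rangle.$$
The point $u$ is deterministic, so $Eg_S(u)=g(u)$ and $E\|h_S-Eh\|^2\le G^2/k$. Since $x_S-u$ has mean zero, Cauchy–Schwarz gives
$$E\langle h_S,x_S-u\rangle=E\langle h_S-Eh,\ x_S-u\rangle\ge-G\sigma/\sqrt k.\qquad\square$$

### A.2 Proof of Lemma 2

Apply Lemma 1 to $g=-f(w^*,\cdot\,;z)$, with $x_S$ the empirical maximizer of minimum norm. Then $\sigma\le C_e^*$, and
$$E\,r_S(w^*)\le r(w^*,u)+L_\theta^*\sigma/\sqrt k\le r(w^*)+L_\theta^*\sigma/\sqrt k.$$
Under strong concavity, the subgradient inequality in A.1 gains the term $\frac\mu2\|x_S-u\|^2$. Hence $b_k(w^*)\le L_\theta^*\sigma/\sqrt k-\mu\sigma^2/2\le(L_\theta^*)^2/(2\mu k)$. $\square$

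## Appendix B: Analysis of the Examples

### B.1 Proof of Proposition 1

The samples are distinct with probability at least $1-n^2/(2N)=0.95$. Work on this event, and let $e=\mathbf 1_S/\sqrt n$.

For $0\le\tau\le1/4$, consider the model $w(\tau,q)=(2\tau e,\tau,q)$. Its empirical payoff against $(\theta,c)$ is
$$(1-4\tau)\frac{\langle\theta,\mathbf 1_S\rangle}{n}-c\tau-q\ \le\ c(1-5\tau)-q,\tag{4}$$
with equality at $\theta=c\mathbf 1_S$. Thus $r_S(w(\tau,q))=(1-5\tau)_+-q$. In the population problem, the response $(-\mathbf 1_S,1)$ gives
$$\Delta(w(\tau,q))\ge3\tau+1-q-n/N\ge3\tau+0.9-q.\tag{5}$$

**Regularized minimization.** The responses $0$ and $(\mathbf 1_S,1)$ show that
$$r_S(x,p,q)\ge(1-2\langle e,x\rangle-p)_+-q.$$
The right side plus $\frac\lambda2\|w\|^2$ is minimized at $w(\tau,q)$ with $\tau=\min\{1/5,1/\lambda\}$ and $q=\min\{1,1/\lambda\}$. The inequality is an equality at this point, so it also minimizes $r_S+\frac\lambda2\|w\|^2$. Either $\tau=1/5$ or $\tau=q$. In both cases the right side of (5) is at least $1/2$.

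**GDMax.** By (4) and the constraint $\|\theta\|_2\le c\sqrt n$, every empirical best response to $w(\tau,q)$ has the form $(c\mathbf 1_S,c)$. It has $c=1$ if $\tau<1/5$, and $c=0$ if $1/5<\tau\le1/4$. The corresponding gradient in $w$ is $-(2ce,c,1)$.

By induction, all iterates have the form $w(\tau,q)$ with $\tau\le1/4$. While $\tau<1/5$, we have $q\le\tau+1/20$, where the extra $1/20$ allows a first step against the initial response $0$. So the right side of (5) is at least $1/2$ at every iterate. It is affine in $(\tau,q)$, so the same holds for convex combinations.

**Stability.** Let $\lambda=1$, and write $w_S$ for the regularized minimizer. For any neighboring datasets, $\sup_w|r_S(w)-r_{S'}(w)|\le2/n$. Adding the strong convexity inequalities at the two minimizers gives $\|w_S-w_{S'}\|^2\le4/n$.

When the samples are distinct, $\Delta_S(w_S)=0$. In all cases $w^*$ minimizes $r_S$, so $\Delta_S(w_S)\le\frac12\|w^*\|^2=1$. Therefore $\zeta_{gen}^{PG}\ge0.95/2-0.05>0.4$. $\square$

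### B.2 Proof of Proposition 2 and Remark 2

**The optimal model.** Put $w_H=\mathbf 1_H/\sqrt T$. We have
$$r(w)=\psi(w)-\frac{\langle w,w_H\rangle}{\sqrt T},\qquad \psi(w)=\max_{\theta\in\Theta}\Big\langle\theta,\ \frac{\gamma\mathbf 1_H}{T}-\frac w{\sqrt T}\Big\rangle.$$
Here $\psi\ge0$ and $\psi(w_H)=0$. Hence $w_H$ is the unique minimizer on the unit ball, and
$$\Delta(w)=\psi(w)+\frac{1-\langle w,w_H\rangle}{\sqrt T}.\tag{6}$$

**Capacity and overfitting.** Let $\hat p$ be the empirical distribution of a dataset from $H$. Then
$$r_S(w_H,\theta)=\sum_{j\in H}\theta_j\Big(\gamma\hat p_j-\frac1T\Big)-\frac1{\sqrt T}.$$
One maximizer is the indicator of $\{j:\gamma\hat p_j>1/T\}$. This set has at most $\gamma T$ elements, so $C_e^*\le\sqrt{\gamma T}$. Also,
$$\|\nabla_\theta f(w_H,\theta;z)\|^2=\|\gamma\mathbf 1_{\{z\}}-\mathbf 1_H/T\|^2\le\gamma^2+1/T.$$
The profile is
$$b_k(w_H)=\sum_{j\in H}E\big(\gamma\hat p_j-1/T\big)_+\le\gamma.\tag{7}$$
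Apply $(y-c)_+\le y^2/(4c)$ with $y=\gamma(\hat p_j-1/T)$ and $c=(1-\gamma)/T\ge1/(2T)$. Since $\sum_j\operatorname{Var}\hat p_j\le1/k$, this gives $b_k(w_H)\le\gamma^2T/(2k)=\gamma^2n/k$.

**The lower bound.** Draw $H$ uniformly at random, and condition on the sample and on the learner's randomness. This fixes $\hat w$. Let $I$ be the set of observed points, and let $s=|I|\le n$. The likelihood is the same for every $H\supseteq I$. Hence $H\setminus I$ is a uniform subset of $[N]\setminus I$ of size $T-s$.

Put $\kappa=\sqrt{T/(N-n)}$. Then $\kappa\le1/4$, and $\kappa\le\gamma/2$ when $\gamma>0$. Under the conditional law,
$$\Big\|E\frac{\mathbf 1_{H\setminus I}}{\sqrt T}\Big\|=\frac{T-s}{\sqrt{T(N-s)}}\le\frac{T-s}{T}\,\kappa.$$
If $\gamma>0$, the response $\theta=\mathbf 1_{H\setminus I}$ and the bound $\|\hat w\|\le1$ give
$$E\psi(\hat w)\ge\frac{T-s}{T}(\gamma-\kappa)\ge\frac\gamma4.$$
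If $\gamma=0$, then $E\psi(\hat w)\ge\gamma/4$ holds because $\psi\ge0$. In both cases,
$$E\langle\hat w,w_H\rangle\le\|Ew_H\|\le\sqrt{s/T+\kappa^2}\le3/4.$$
By (6), the conditional expected gap is at least $\frac14(\gamma+T^{-1/2})$. Averaging shows that some fixed $H$ has at least this expected gap.

**Remark 2.** For $\gamma=1/(2J)$ and $k=n$, the quantity $(\gamma\hat p_j-1/T)_+$ vanishes unless $n\hat p_j>J$. By (7),
$$b_n(w_H)\le\sum_jE\big[\hat p_j\mathbf 1\{n\hat p_j>J\}\big]=\Pr\big[\operatorname{Bin}(n-1,1/T)\ge J\big]\le\binom{n-1}{J}T^{-J}\le\frac{2^{-J}}{J!}.\qquad\square$$

## Appendix C: Proofs in Section 3

For a run of (3), let $E_{t-1}$ denote expectation given $S_1,\dots,S_{t-1}$. Write
$$u_t=E_{t-1}w_t\in W,\qquad d_t=w_t-u_t,\qquad Q=\sum_{t=1}^m\|w_t-w_{t-1}\|^2.$$
We use two inequalities that hold for every dataset. Strong convexity of the objective in (3) gives, for each $v\in W$,
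$$r_{S_t}(w_t)+\frac\lambda2\|w_t-w_{t-1}\|^2+\frac\lambda2\|v-w_t\|^2\le r_{S_t}(v)+\frac\lambda2\|v-w_{t-1}\|^2.$$
Summing over $t$ yields the first inequality:
$$\frac1m\sum_tr_{S_t}(w_t)+\frac{\lambda Q}{2m}\le\frac1m\sum_tr_{S_t}(v)+\frac{\lambda M^2}{2m}.\tag{8}$$
The second holds because $r$ is convex and $L$-Lipschitz:
$$r(\bar w)\le\frac1m\sum_tr(u_t)+\frac Lm\Big\|\sum_td_t\Big\|.\tag{9}$$

### C.1 Proof of Theorem 1

Let $\sigma_t^2=E_{t-1}\|d_t\|^2$. The conditional mean minimizes the expected squared distance, so $\sigma_t^2\le E_{t-1}\|w_t-w_{t-1}\|^2$. Hence $\sum_tE\sigma_t^2\le EQ$.

Given the past, $w_t$ is a function of the fresh batch $S_t$. For each fixed $\theta$, Lemma 1 gives
$$E_{t-1}r_{S_t}(w_t)\ge E_{t-1}r_{S_t}(w_t,\theta)\ge r(u_t,\theta)-L\sigma_t/\sqrt k.$$
Taking the supremum over $\theta$, we obtain
$$r(u_t)\le E_{t-1}r_{S_t}(w_t)+L\sigma_t/\sqrt k.\tag{10}$$

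Orthogonality of martingale differences gives $E\|\sum_td_t\|\le\sqrt{EQ}$. Cauchy–Schwarz gives $\sum_tE\sigma_t\le\sqrt{m\,EQ}$. Combining these bounds with (9) and (10),
$$E\,r(\bar w)\le E\,\frac1m\sum_tr_{S_t}(w_t)+a_k\sqrt{EQ}.$$
Now apply (8), with $\lambda/m=a_k/M$ and $Er_{S_t}(v)=r(v)+b_k(v)$:
$$E\,r(\bar w)\le r(v)+b_k(v)+\frac{a_kM}{2}+a_k\Big(\sqrt{EQ}-\frac{EQ}{2M}\Big).$$
The expression in parentheses is at most $M/2$. $\square$

### C.2 Proof of Theorem 2

The output $0$ has gap at most $LM$. Together with Theorem 1, this proves the upper bound.

Rescaling $w$ and $f$ multiplies $\Delta$, $b_k$, $LM$ and $L_\theta^*C_e^*$ by a common factor. For the lower bound we may therefore take $L=2$ and $M=1$.

Let $k_0$ be the largest integer in $[1,n/2]$ with $\beta(k_0)\ge k_0/n$, and let $k_0=0$ if there is none. Use Example 2 with $\gamma=k_0/n$. If $k_0=0$, its profile at $w^*$ is zero. Otherwise, Proposition 2 and regularity give
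$$b_k(w^*)\le\gamma\le\beta(k_0)\le\beta(k)\qquad(k\le k_0),$$
$$b_k(w^*)\le\frac{\gamma k_0}{k}\le\frac{k_0\beta(k_0)}{k}\le\beta(k)\qquad(k>k_0).$$
So the example belongs to the class for every $H$.

It remains to compare $\gamma$ with $\rho_n$. If $k_0+1\le n/2$, maximality of $k_0$ gives
$$\beta(k_0+1)+2(k_0+1)/n\le3(\gamma+1/n).$$
Otherwise $LM=2\le4(\gamma+1/n)$. In both cases,
$$\rho_n\le4\gamma+\frac6{\sqrt n}\le34\cdot\frac14\Big(\gamma+\frac1{\sqrt{2n}}\Big).$$
Proposition 2 completes the proof. $\square$

### C.3 Proof of Corollary 1

If $K>LM\sqrt n$, the claimed rate is $LM$, and the output $0$ attains it. Otherwise take $k=\max\{1,\lceil(Kn/(LM))^{2/3}\rceil\}\le n$. Lemma 2 and Theorem 1 give
$$E\Delta(\bar w)\le3\big(K^2LM/n\big)^{1/3}+4LM/\sqrt n.$$

For the lower bound, normalize to $L=2$ and $M=1$, and put $\gamma_0=\min\{1/2,(K^2/(4n))^{1/3}\}$.

- If $\gamma_0\ge T^{-1/2}$, use Example 2 with $\gamma=\gamma_0$. Proposition 2 gives $L_\theta^*C_e^*\le2\gamma_0^{3/2}\sqrt n\le K$.
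- If $\gamma_0<T^{-1/2}$, use $\gamma=0$, for which $C_e^*=0$.

In both cases every learner has worst-case expected gap at least $\frac18(\gamma_0+T^{-1/2})$, which has the claimed order. $\square$

### C.4 Proof of Theorem 3

We need a martingale inequality, obtained by the method of Pinelis [13].

**Lemma 3.** Let $X_1,\dots,X_m$ be martingale differences in a Euclidean space, with $\|X_t\|\le1/2$. With probability at least $1-2e^{-\xi}$,
$$\Big\|\sum_tX_t\Big\|\le\xi+\sum_tE_{t-1}\|X_t\|^2.$$

*Proof.* The Hessian of $\phi(y)=\cosh\|y\|$ is at most $\phi(y)$ times the identity. Moreover, $\phi(y+y')\le2\phi(y)$ when $\|y'\|\le1/2$. Taylor's formula therefore gives
$$E_{t-1}\phi(y+X_t)\le\phi(y)\big(1+E_{t-1}\|X_t\|^2\big).$$
So $\phi(\sum_{s\le t}X_s)\exp(-\sum_{s\le t}E_{s-1}\|X_s\|^2)$ is a supermartingale starting at $1$. Apply Markov's inequality and $e^{\|y\|}\le2\phi(y)$. $\square$

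**Step 1: decomposition.** Fix $k$ and $\varepsilon>0$. Choose $\theta_t$, depending only on the earlier batches, with $r(u_t,\theta_t)\ge r(u_t)-\varepsilon$. Let $h_t$ be the average over $S_t$ of the subgradients of $f(\cdot,\theta_t;z)$ at $u_t$, chosen as in A.1. Put
$$\bar h_t=E_{t-1}h_t,\qquad \eta_t=r(u_t,\theta_t)-r_{S_t}(u_t,\theta_t).$$
Convexity gives $r_{S_t}(u_t,\theta_t)\le r_{S_t}(w_t)-\langle h_t,d_t\rangle$. By (9),
$$r(\bar w)\le\varepsilon+\frac1m\sum_tr_{S_t}(w_t)+\frac1m\sum_t\eta_t+R_1+R_2,\tag{11}$$
where
$$R_1=\frac1m\Big(L\Big\|\sum_td_t\Big\|+\Big|\sum_t\langle\bar h_t,d_t\rangle\Big|\Big),\qquad R_2=\frac1m\sum_t\|h_t-\bar h_t\|\,\|d_t\|.$$

**Step 2: concentration.** Let $q_t=\|w_t-w_{t-1}\|^2\in[0,4M^2]$ and $V=\sum_tE_{t-1}q_t$. Apply Lemma 3 to each of the sequences
$$\frac{d_t}{4M},\qquad\frac{\langle\bar h_t,d_t\rangle}{4LM},\qquad\frac{q_t-E_{t-1}q_t}{8M^2}.$$
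For each of them, the sum of conditional second moments is at most $V/(16M^2)$. So, except with probability $6e^{-\xi}$,
$$R_1\le\frac Lm\Big(8M\xi+\frac V{2M}\Big),\qquad|Q-V|\le8M^2\xi+\frac V2.$$
These imply
$$V\le2Q+16M^2\xi,\qquad R_1\le\frac Lm\Big(16M\xi+\frac QM\Big).$$

Next, $E_{t-1}\|h_t-\bar h_t\|\le L/\sqrt k$, and changing one sample of $S_t$ changes this norm by at most $2L/k$. We apply McDiarmid's inequality and use $\xi\ge2$. Except with probability $me^{-\xi}$, all $t$ satisfy
$$\|h_t-\bar h_t\|\le\frac{L(1+\sqrt{2\xi})}{\sqrt k}\le\frac52L\sqrt{\xi/k}.$$
Since $\|d_t\|\le\sqrt{q_t}+\sqrt{E_{t-1}q_t}$, we have $\sum_t\|d_t\|\le\sqrt m(\sqrt Q+\sqrt V)$. Using $\sqrt{\xi y}\le M\xi+y/(4M)$,
$$R_2\le\frac{5L}{2\sqrt{mk}}\Big(2M\xi+\frac{Q+V}{4M}\Big)\le\frac{L}{\sqrt{mk}}\Big(15M\xi+\frac{2Q}{M}\Big).$$

Finally, $\frac1m\sum_t\eta_t$ is an average of $mk$ martingale differences, each with conditional range at most $2B$. By the Azuma–Hoeffding inequality, except with probability $e^{-\xi}$ it is at most $B\sqrt{2\xi/(mk)}\le2B\sqrt{\xi/n}$.

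Substituting into (11) gives $r(\bar w^{(k)})\le U_k+\varepsilon$, except with probability $(m+7)e^{-\xi}\le\delta/n$. Let $\varepsilon\downarrow0$ and take a union bound over $k$. This proves the first claim.

**Step 3: selection.** Inequality (8) with $\lambda=4ma_k/M$ gives
$$EU_k\le r(v)+b_k(v)+2a_kM+16a_kM\xi+2B\sqrt{\xi/n}.$$
On the event of the first claim, $r(\hat w)\le\min_kU_k$. Outside it, $r(\hat w)\le\min_kU_k+2B$, because $r\le B$ and $U_k\ge-B$. For $\delta=1/n$, we obtain
$$E\,r(\hat w)\le\min_kEU_k+2B/n.$$
The stated bound follows from $\xi\ge2$ and $a_k\le2L(k/n+n^{-1/2})$. $\square$

## Appendix D: Proof of Proposition 3

**Small batches.** Suppose $k\le\sqrt n$. Let $z$ be uniform on $[16k]$, and let
$$W=[0,1],\qquad\Theta=\{(\theta,c):\|\theta\|\le c\le1\},\qquad f=\theta_z+\frac{(1-c)(1-w)}{2\sqrt k}.$$
Then $r(w)=\max\{1/(4\sqrt k),\,(1-w)/(2\sqrt k)\}$. At $w^*=1$ we have $L_\theta^*=1$ and $C_e^*\le\sqrt2$.

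The empirical distribution of any batch has Euclidean norm at least $1/\sqrt k$. Hence every empirical best response has $c=1$, and the gradient in $w$ vanishes. The learner stays at $0$, where $\Delta(0)=1/(4\sqrt k)\ge n^{-1/4}/4$.

**Large batches.** Suppose $k>\sqrt n$, and put $N=m+1\le2\sqrt n$. We use the classical construction for subgradient methods [14]. Let $W$ be the unit ball of $\mathbb R^N$, let $\Theta$ be the probability simplex, and set
$$f=-\sum_{j=1}^N\theta_j\Big(w_j+\frac{j}{2N^{3/2}}\Big).$$
Here $L_\theta^*\le3/2$ and $C_e^*\le1$.

If $w$ is supported on the first $t$ coordinates, every best response is supported on the first $t+1$. By induction, all of $w_0,\dots,w_m$ have last coordinate zero. The output therefore has primal risk at least $-1/(2\sqrt N)$. The model $\mathbf 1/\sqrt N$ has primal risk at most $-1/\sqrt N$. The gap is thus at least $1/(2\sqrt N)\ge n^{-1/4}/4$. $\square$
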